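# Sparse Multi-class Linear Classification from Adversarially Corrupted Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $K$ log-concave classes in $\mathbb R^p$ that are separated by hyperplanes depending on $s$ unknown features. An adversary inspects the sample and replaces an $\eta$ fraction of it, features and labels alike. We give a polynomial-time estimator with misclassification error $O(\eta+\varepsilon)$, where the constant is absolute and in particular does not depend on $K$. It uses $s^4\,\mathrm{polylog}(p)$ examples, up to a factor polynomial in $K$, $1/\varepsilon$ and a conditioning parameter. The covariance may be unknown, the hyperplanes may have intercepts, and no margin is assumed. To our knowledge the result is new even for two classes. We also prove that statistical query algorithms with polynomially many queries require order $s^4$ examples, already for two classes with Gaussian features.

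## 1. Introduction

Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be independent draws from a distribution $P$ on $\mathbb R^p\times\{1,\dots,K\}$, where $p,K\ge2$. Put $\pi_k=P(Y=k)$ and $Z=(1,X)$, with coordinates indexed by $0,\dots,p$. For $s\ge1$ and $0<\sigma\le1$, call $P$ *$(s,\sigma)$-regular* if two conditions hold.

**(A1)** The law of $X$ given $Y=k$ is log-concave whenever $\pi_k>0$, and $\mathbb E XX'\preceq I$.

**(A2)** There are a set $T\ni0$ of at most $s+1$ coordinates and unit vectors $w_{kl}=-w_{lk}$ supported on $T$ such that
$$P(Y=k,\ w_{kl}'Z\le t)\le t/\sigma\qquad\text{for all }k\ne l,\ t\ge0 .$$

At $t=0$, (A2) says that the classes are pairwise linearly separated. For $t>0$ it is a density bound, so the classes may touch. The standard example is an isotropic log-concave $X$ labelled by $\arg\max_k(b_k+\beta_k'X)$, where the $\beta_k$ share a support of size $s$. In that example $\sigma$ is an absolute constant.

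An adversary sees the sample and replaces at most $\eta N$ examples by arbitrary ones. We observe the result $(x_1,y_1),\dots,(x_N,y_N)$ and write $z_i=(1,x_i)$. This is the nasty noise model of Bshouty, Eiron and Kushilevitz (2002). An error of order $\eta$ is unavoidable, since the adversary can move a threshold across that much mass. The question is whether error $O(\eta+\varepsilon)$ is attainable in polynomial time when $N$ is only polylogarithmic in $p$.

For two classes, Awasthi, Balcan and Long (2017) obtained error $O(\eta+\varepsilon)$ for hyperplanes through the origin and isotropic log-concave features. They allow label noise or malicious noise, in which the adversary cannot delete examples of its choice. Shen (2021) extended this to nasty noise. Intercepts were treated by Diakonikolas, Kane and Stewart (2018) for Gaussian features, and by Zheng (2026) for log-concave features with label noise. All of these use at least $p$ examples.

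Sample sizes polylogarithmic in $p$ are known for hyperplanes through the origin and isotropic log-concave features. See Awasthi et al. (2016) for label noise, and Shen and Zhang (2021), whose bound is quadratic in $s$, for malicious noise. Zeng and Shen (2023) allow nasty noise for sparse polynomial threshold functions, but require standard Gaussian features.

Less is known for many classes, even without sparsity. Suppose that only labels are corrupted, and let opt be the error of the best linear classifier. In fully polynomial time, Diakonikolas, Iakovidis and Ma (2026) reach error $\tilde O(K^{3/2}\sqrt{\mathrm{opt}})+\varepsilon$ for Gaussian features. Diakonikolas, Kane and Ma (2026) reach $\tilde O(K\,\mathrm{opt})+\varepsilon$ for log-concave features. Adhikari and Zeng (2026) assume a margin and use at least $p$ examples. One source of the dependence on $K$ is that, when pairs of classes are fitted separately, a corrupted example takes part in $K-1$ problems. We fit all pairs jointly, so that each example has total weight at most one.

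Some notation is needed to define the estimator. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_1$ and $|\cdot|_\infty$ for entrywise norms, and $\mu(f)$ for $\int f\,d\mu$. The letters $c,C,C_0,C_1,\dots$ denote absolute constants.

The parameter $U$ consists of a vector $u_e=u_{kl}\in\mathbb R^{p+1}$ for each pair $e=(k,l)$ with $k<l$, and we set $u_{lk}=-u_{kl}$. Its $j$-th row is $U^j=(u_{e,j})_e$, and $\|U\|_{2,1}=\sum_j\|U^j\|$. The classifier $h_U$ predicts $k$ if $u_{kl}'z>0$ for all $l\ne k$, and predicts $1$ if there is no such $k$. Define
$$g_{kl}(z)=\frac{\exp(-u_{kl}'z)}{1+\sum_{l'\ne k}\exp(-u_{kl'}'z)},\qquad G_U(z,k)=\sum_{l\ne k}g_{kl}(z).$$
Each $g_{kl}$ is a log-concave function of $z$, and
$$\tfrac12\,\mathbb 1\{h_U(x)\ne y\}\le G_U(z,y)\le1. \tag{1}$$

Given sample weights $\omega\in[0,1]^N$, the loss is
$$\mathcal L_\omega(U)=\frac1N\sum_i\omega_i\log\Big(1+\sum_{l\ne y_i}\exp(-u_{y_il}'z_i)\Big).$$
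For $e=(k,l)$ let
$$a_e(z,y)=\mathbb 1\{y=k\}g_{kl}(z)+\mathbb 1\{y=l\}g_{lk}(z),\qquad \varsigma_e(y)=\mathbb 1\{y=k\}-\mathbb 1\{y=l\},$$
so that $\sum_ea_e=G_U\le1$. Set
$$\mu_e(f)=\frac1N\sum_i\omega_i\,a_e(z_i,y_i)f(z_i,y_i),\qquad m_e=\mu_e(1),\qquad D_e=\mu_e(\varsigma_e z). \tag{2}$$
Then $D_e=-\nabla_{u_e}\mathcal L_\omega(U)$. Writing $D^j=(D_{e,j})_e$, the fitting step asks for a $U$ with
$$\max_j\|D^j\|\le\lambda,\qquad \|U\|_{2,1}\le R:=\frac{2\log K}{\lambda}. \tag{3}$$

The cleaning step looks for heavy tails in each $\mu_e$. For a fully symmetric tensor $H$ of order four and symmetric matrices $A_1,A_2$, let
$$\langle A_1,A_2\rangle_H=\sum_{a,b,c,d}H_{abcd}(A_1)_{ab}(A_2)_{cd}.$$
Define
$$\mathcal H=\big\{H:\ \langle A,A\rangle_H\ge0\text{ for all symmetric }A,\ \ \langle I,I\rangle_H\le1,\ \ |H|_1\le(s+1)^2\big\}. \tag{4}$$
For $H\in\mathcal H$, let $\|\cdot\|_H$ be the associated seminorm and let $\tau_H(z)=\|zz'\|_H^2$. We use the semidefinite program
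$$\max_{H\in\mathcal H}F_e(H),\qquad F_e(H):=m_e\,\mu_e(\tau_H)-1800\,\|\mu_e(zz')\|_H^2, \tag{5}$$
whose objective is linear in $H$.

Given $s$, $\sigma$ and $\varepsilon\in(0,1/2]$, the tuning parameters are
$$B=C_0\sqrt{\frac K\varepsilon}\log\frac p\varepsilon,\qquad \lambda=\frac{\sigma\varepsilon^2}{64K^3\sqrt{s+1}},\qquad \theta=\frac{\varepsilon}{K^2},\qquad \gamma=2^{-22}\sigma^4\theta^6,$$
with $C_0\ge1$ sufficiently large. The estimator does not need to know $\eta$.

1. Set $\omega_i=\mathbb 1\{|x_i|_\infty\le B\}$.
2. Compute a solution $U$ of (3) by the method of Section 3, and record it.
3. For each $e$, compute $H_e\in\mathcal H$ whose value in (5) is within $\gamma$ of the maximum. *Flag* $e$ if $F_e(H_e)\ge\gamma$.
4. If no pair is flagged, go to step 5. Otherwise set
$$t_i=\sum_{e\text{ flagged}}\frac{m_e\,a_e(z_i,y_i)\,\tau_{H_e}(z_i)}{\mu_e(\tau_{H_e})},\qquad t_{\max}=\max_{i:\,\omega_i>0}t_i,$$
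replace each $\omega_i$ by $\omega_i(1-t_i/t_{\max})$, and return to step 2.
5. Output $\hat h=h_{\hat U}$, where $\hat U$ minimizes $\hat G(U)=N^{-1}\sum_iG_U(z_i,y_i)$ over the recorded $U$.

Several ingredients come from earlier work. Alternating between a stationary point and a filter is the scheme of Sever (Diakonikolas et al., 2019), and outlier removal near the current boundary appears in Awasthi, Balcan and Long (2017). Fourth-moment filters go back to Diakonikolas et al. (2016). Moment certificates derived from Poincaré inequalities are due to Kothari, Steinhardt and Steurer (2018), and our dimension-free constant rests on an inequality of Letwin (2026). The $\ell_1$ constraint in (4) follows d'Aspremont et al. (2007) and Balakrishnan et al. (2017). Grouping a feature's coefficients across discriminant directions, with a row-wise bound on the gradient, is used by Xia (2014) and Mai, Yang and Zou (2019). Untied pairwise directions are used by Diakonikolas, Iakovidis and Ma (2026).

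The new point is how these pieces interact. The weights $a_e$ divide the errors among the pairs without counting any corruption twice, and they keep every clean class log-concave. Stationarity then forces each lightly corrupted $\mu_e$ to have heavy tails, which (5) attributes to the outliers.

Section 2 states the guarantees and the lower bound. Section 3 explains how (3) and (5) are solved, and Section 4 contains the proofs.

## 2. Theoretical properties

The first lemma shows that log-concave laws have light tails as measured by any $H\in\mathcal H$.

**Lemma 1.** *If $W$ is a log-concave random vector in $\mathbb R^{p+1}$ and $H\in\mathcal H$, then $\mathbb E\,\tau_H(W)\le17\,\|\mathbb E WW'\|_H^2$.*

We need a sample version that is uniform in $U$. Let $\alpha=2^{-13}\gamma$ and
$$E=\{(x,y):\ |x|_\infty\le B,\ \pi_y\ge\varepsilon/K\}.$$
Let $P^\circ$ and $P_N^\circ$ be the restrictions to $E$, without renormalization, of $P$ and of the empirical measure of the *original* sample. Put $\nu_{kl}(f)=P^\circ_N(\mathbb 1\{y=k\}\,g_{kl}\,f)$.

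**Proposition 2.** *Let $P$ be $(s,\sigma)$-regular, let $0<\delta<1/2$, and suppose that*
$$N\ge\Big(\frac K{\sigma\varepsilon}\Big)^{C_1}s^4\,(\log p)^8\log\frac p\delta. \tag{6}$$
*Then $P(E^c)\le2\varepsilon$. Moreover, the following statements hold on an event $\mathcal A$ of probability at least $1-\delta$, for all $k\ne l$, all $U$ with $\|U\|_{2,1}\le R$, and all $H\in\mathcal H$.*

1. *At most $3\varepsilon N$ original examples lie outside $E$.*
2. *$w_{kl}'Z_i>0$ whenever $Y_i=k$, and $\#\{i:Y_i=k,\ w_{kl}'Z_i\le t\}\le N(t/\sigma+\alpha)$ for all $t\ge0$.*
3. *$|\nu_{kl}(1)-P^\circ(\mathbb 1\{y=k\}g_{kl})|\le\alpha$.*
4. *If $\nu_{kl}(1)\ge2\alpha$, then $\nu_{kl}(1)\,\nu_{kl}(\tau_H)\le34\big(\|\nu_{kl}(zz')\|_H^2+3\alpha\big)$.*

The rest of the analysis is deterministic on $\mathcal A$. Let $J^\circ$ index the original examples that lie in $E$, and let $J\subseteq J^\circ$ index those that the adversary left unchanged. Let $\rho_e$ be the part of the sum defining $\mu_e$ that comes from $i\in J$. With $\nu_e=\nu_{kl}+\nu_{lk}$, write
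$$\mu_e=\rho_e+o_e,\qquad \nu_e=\rho_e+r_e .$$
The nonnegative measures $o_e$ and $r_e$ represent surviving outliers and missing clean mass. Since $\sum_ea_e\le1$,
$$\sum_e\big(o_e(1)+r_e(1)\big)\le\Phi(\omega):=\frac1N\Big(\sum_{i\notin J}\omega_i+\sum_{i\in J}(1-\omega_i)+|J^\circ\setminus J|\Big). \tag{7}$$

Let $\kappa=2^{-15}$ and $d_e=(\sum_{j\in T}D_{e,j}^2)^{1/2}$. Call the pair $e$ *good* if
$$m_e\ge\theta,\qquad o_e(1)+r_e(1)\le\kappa m_e,\qquad d_e\le\sigma m_e^2/64. \tag{8}$$

**Proposition 3.** *On $\mathcal A$, in every round, each good pair is flagged and satisfies $\rho_e(\tau_{H_e})\le\frac14\mu_e(\tau_{H_e})$.*

The estimator cannot tell which pairs are good, and a pair that is not good may direct the filter at clean examples. Step 4 deals with this by removing mass from each flagged pair in proportion to $m_e$.

**Proposition 4.** *On $\mathcal A$, consider a round in which $M:=\sum_em_e>3\big(\Phi(\omega)/\kappa+2\varepsilon\big)$. Then some pair is flagged, and step 4 does not increase $\Phi$.*

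The main result follows from these propositions.

**Theorem 5.** *Let $P$ be $(s,\sigma)$-regular and let $N$ satisfy (6). With probability at least $1-\delta$, for every $\eta$ and every replacement of at most $\eta N$ examples,*
$$P\big(\hat h(X)\ne Y\big)\le2^{20}(\eta+\varepsilon).$$
*The estimator runs in time polynomial in $N$ and $p$. The classifier $\hat h$ depends on at most $s(\log p)^2(K/(\sigma\varepsilon))^{C}$ features.*

The data need not be separable. Let $f(x)=\arg\max_k(b_k+\beta_k'x)$, with ties given to the smallest index, where the $\beta_k$ are supported on a common set $S$ of size at most $s$.

**Corollary 6.** *Let $Q$ be a distribution of $(X,Y)$ with $\mathbb E XX'\preceq I$, and assume one of the following, where $0<\sigma\le1$.*

*(a) $X$ is log-concave with $\mathrm{Cov}(X_S)\succeq\sigma^2I$, and the labels are arbitrary.*

*(b) Each class is log-concave with $\mathrm{Cov}(X_S\mid Y=k)\succeq\sigma^2I$.*

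*Run the estimator on an $\eta$-corrupted sample from $Q$, with the features divided by $\sqrt2$ and with $c\sigma$ in place of $\sigma$, also in (6). Then, with probability at least $1-2\delta$, its error under $Q$ is at most $C\big(Q(f(X)\ne Y)+\eta+\varepsilon\big)$.*

Case (a) is agnostic multi-class learning, with an approximation ratio free of $K$ and a sample size polylogarithmic in $p$. Case (b) includes Gaussian discriminant analysis with jointly sparse Bayes directions. In both cases a lower eigenvalue bound is needed only on the relevant features.

Exhaustive search over supports needs a sample size only linear in $s$. The next theorem gives evidence that the power $s^4$ is the price of efficiency. The oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017) models access to $n$ examples. Given a query $\psi$ with values in $[0,1]$ and mean $\bar\psi$, it may return any number within $\max\{1/n,\sqrt{\bar\psi(1-\bar\psi)/n}\}$ of $\bar\psi$.

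**Theorem 7.** *For every $\eta\in(0,1/8]$ there is $\chi=\chi(\eta)\ge1$ with the following property. Let $4\le r<s$ be integers, $p\ge2s^2$, and $16\le n\le(s/r)^4/(4\chi)$. There are $(s,\eta)$-regular two-class distributions $P_v$ with Gaussian features, and contaminated distributions $Q_v=(1-\eta)P_v+\eta\widetilde P_v$, for which the following holds. Suppose that a randomized algorithm, for every $v$ and every $\mathrm{VSTAT}(n)$ oracle for $Q_v$, outputs with probability at least $2/3$ a classifier of $P_v$-error below $1/4$. Then it makes at least $\frac23(p/2)^{(r-3)/2}-1$ queries.*

Thus, for any fixed $\eta$, an algorithm with $p^{O(1)}$ queries needs $n=\Omega(s^4)$. For a small constant $\eta$, Theorem 5 solves the same instances from $s^4\,\mathrm{polylog}(p)$ examples. The proof uses the hidden-direction method of Diakonikolas, Kane and Stewart (2017), with which Diakonikolas et al. (2022) obtained a fourth-power bound for robust sparse mean estimation.

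The results have three limitations. The lower bound concerns statistical query algorithms and uses an unknown covariance, so smaller powers of $s$ may be possible for isotropic features or for label noise alone. The output is a one-versus-one classifier rather than a single argmax rule. The constant $2^{20}$ and the exponent $C_1$ are large and have not been optimized.

## 3. Algorithm to solve (3) and (5)

Running time is counted in real arithmetic, including evaluations of elementary functions.

For (3) we use greedy row updates, as in ShareBoost (Shalev-Shwartz, Wexler and Shashua, 2011). Start from $U=0$. While some $j$ has $\|D^j\|>\lambda$, replace $U^j$ by $U^j+D^j/B^2$.

The Hessian of $a\mapsto\log(1+\sum_l\exp a_l)$ is at most the identity, and $|z_i|_\infty\le B$ whenever $\omega_i>0$. So the Hessian of $\mathcal L_\omega$ with respect to one row is at most $B^2I$, and each update lowers $\mathcal L_\omega$ by at least $\|D^j\|^2/(2B^2)$. Since $\mathcal L_\omega\ge0$ and $\mathcal L_\omega(0)\le\log K$, there are at most $2B^2\log K/\lambda^2$ updates. Summing over the updates gives
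$$\|U\|_{2,1}\le\sum\frac{\|D^j\|}{B^2}\le\sum\frac{\|D^j\|^2}{\lambda B^2}\le\frac{2\log K}\lambda .$$
Hence (3) holds on termination, and $U$ has at most $2B^2\log K/\lambda^2$ nonzero rows.

In (5), the set $\mathcal H$ is compact and convex in the $O(p^4)$-dimensional space of symmetric tensors. It has a polynomial-time separation oracle, the only nontrivial part being a test of positive semidefiniteness. The fourth-moment tensor of a standard Gaussian has quadratic form $(\mathrm{tr}A)^2+2\,\mathrm{tr}(A^2)$, so $\mathcal H$ contains a ball of radius $p^{-O(1)}$ around a small multiple of that tensor. The coefficients of $F_e$ are bounded by $1801B^4$. The ellipsoid method therefore finds a feasible point within $\gamma$ of the optimum in polynomial time.

A flagged pair has $m_e\mu_e(\tau_{H_e})\ge\gamma>0$. Step 4 is therefore well defined, and it sets at least one positive weight to zero. There are at most $N+1$ rounds.

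## 4. Proofs

We use four known facts. In the first three, $W$ is a log-concave random vector, possibly supported on an affine subspace.

**(F1)** Log-concavity is preserved by affine maps. It is also preserved by reweighting with a bounded log-concave function of positive integral, such as the indicator of a convex set.

**(F2)** (Letwin, 2026, Theorem 1.2.) If $W$ is isotropic and $A$ is symmetric, then $\mathrm{Var}(W'AW)\le8\,\mathrm{tr}(A^2)$. By a linear change of variables, $\mathrm{Var}(W'AW)\le8\,\mathrm{tr}(A\Sigma A\Sigma)$ when $W$ is centered with covariance $\Sigma$.

**(F3)** (Borell's lemma; Carbery and Wright, 2001.) If $f$ is a polynomial of degree at most four, then $\mathbb Ef(W)^2\le C(\mathbb E|f(W)|)^2$. If $f$ is affine and $\mathbb Ef(W)^2=1$, then $\mathbb P(|f(W)|\ge t)\le2\exp(-ct)$ and $\mathbb P(|f(W)|\le t)\le Ct$ for all $t\ge0$.

**(F4)** (Maurer, 2016.) If the functions $\psi_i:\mathbb R^b\to\mathbb R$ are $L$-Lipschitz, then for any bounded set of tuples $(v_1,\dots,v_N)$ of vectors in $\mathbb R^b$ and independent random signs,
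$$\mathbb E\sup_v\sum_i\epsilon_i\psi_i(v_i)\le\sqrt2L\,\mathbb E\sup_v\sum_{i,j}\epsilon_{ij}v_{ij}.$$

Two auxiliary lemmas come first.

**Lemma 8.** *Let $H\in\mathcal H$ and $A_1,A_2\succeq0$. Then $\langle A_1,A_2\rangle_H\ge0$. Consequently $\|A_1\|_H^2+\|A_2\|_H^2\le\|A_1+A_2\|_H^2$, and $\|\cdot\|_H$ is monotone on positive semidefinite matrices.*

**Proof.** Full symmetry of $H$ gives $\langle uu',vv'\rangle_H=\|(uv'+vu')/2\|_H^2\ge0$. Now apply the spectral decompositions of $A_1$ and $A_2$. ∎

Let $V=C_2(K/\varepsilon)^4$, with $C_2\ge1$ sufficiently large. Let $\mathcal F$ be the set of nonnegative polynomials $f(z)$ of degree at most four whose coefficients have absolute sum at most $(s+1)^2$ and which satisfy $P^\circ(f^2)\le V$. Let $\mathcal G$ be the set of functions $\mathbb 1\{y=k\}g_{kl}(z)$ with $k\ne l$ and $\|U\|_{2,1}\le R$.

**Lemma 9.** *Under (6), with probability at least $1-\delta/2$, we have $|(P^\circ_N-P^\circ)(gf)|\le\alpha$ for all $g\in\mathcal G$ and $f\in\mathcal F$.*

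**Proof.** We truncate $f$ so that the complexities of $\mathcal F$ and $\mathcal G$ add instead of multiplying. Put $L=2V/\alpha$ and
$$\Delta_1=\sup_{g\in\mathcal G\cup\{1\},\,f\in\mathcal F}\big|(P_N^\circ-P^\circ)\big(g\min(f,L)\big)\big|,\qquad \Delta_2=\sup_{f\in\mathcal F}\big|(P_N^\circ-P^\circ)(f)\big|.$$
We have $P^\circ((f-L)_+)\le P^\circ(f^2)/L\le\alpha/2$. Since $(f-L)_+=f-\min(f,L)$, also $P_N^\circ((f-L)_+)\le\alpha/2+\Delta_1+\Delta_2$. As $0\le g\le1$, both integrals of $g\,(f-L)_+$ lie in $[0,\alpha/2+\Delta_1+\Delta_2]$. Therefore
$$|(P_N^\circ-P^\circ)(gf)|\le\alpha/2+2\Delta_1+\Delta_2. \tag{9}$$

On $E$, each of the $O(p^4)$ monomials is bounded by $B^4$. Hoeffding's inequality and a union bound give $\Delta_2\le Cs^2B^4\sqrt{\log(p/\delta)/N}$ with probability at least $1-\delta/4$.

For $\Delta_1$, fix $k\ne l$. A softmax coordinate is $1$-Lipschitz. Hence $g_{kl}(z)\min(f(z)_+,L)$ is a $\sqrt2$-Lipschitz function of the vector
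$$\big((Lu_{kl'}'z)_{l'\ne k},\ f(z)\big)\in\mathbb R^K.$$
Each $u_{kl'}$ has $\ell_1$ norm at most $R$. Apply symmetrization, then (F4) to the examples in $E$, and then the maximal inequality for Rademacher sums over the coordinates and monomials. The expected supremum for this pair is at most
$$C(KLRB+s^2B^4)\sqrt{\log p/N}.$$
The same bound holds for $g=1$. The functions take values in $[0,L]$, so the bounded differences inequality and a union bound over pairs give
$$\Delta_1\le C(KLRB+s^2B^4)\sqrt{\log(pK/\delta)/N}$$
with probability at least $1-\delta/4$.

Each of $1/\alpha$, $L$, $R/\sqrt s$ and $B/\log p$ is at most a fixed power of $K/(\sigma\varepsilon)$. So (6) makes $2\Delta_1+\Delta_2\le\alpha/2$ when $C_1$ is large, and (9) finishes the proof. ∎

**Proof of Lemma 1.** Let $W$ have mean $b$ and covariance $\Sigma$, and put $\Gamma=\Sigma+bb'$. For symmetric $A$,
$$W'AW=b'Ab+2b'A(W-b)+(W-b)'A(W-b).$$
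By (F2),
$$\mathrm{Var}(W'AW)\le8\,b'A\Sigma Ab+16\,\mathrm{tr}(A\Sigma A\Sigma)\le16\,\mathrm{tr}(A\Gamma A\Gamma).$$
Thus $\mathbb E(W'AW)^2\le(\mathrm{tr}A\Gamma)^2+16\,\mathrm{tr}(A\Gamma A\Gamma)$.

Since $\langle\cdot,\cdot\rangle_H$ is positive semidefinite, $H_{abcd}=\sum_jA^{(j)}_{ab}A^{(j)}_{cd}$ for some symmetric matrices $A^{(j)}$. Then $\tau_H(W)=\sum_j(W'A^{(j)}W)^2$ and $\sum_j(\mathrm{tr}A^{(j)}\Gamma)^2=\|\Gamma\|_H^2$. By full symmetry,
$$\sum_j\mathrm{tr}(A^{(j)}\Gamma A^{(j)}\Gamma)=\sum_{a,b,c,d} H_{abcd}\Gamma_{bc}\Gamma_{da}=\|\Gamma\|_H^2 .$$
Summing over $j$ proves the lemma. ∎

**Proof of Proposition 2.** Classes with $\pi_k<\varepsilon/K$ have total mass at most $\varepsilon$. Every other class has $\mathbb E[X_j^2\mid Y=k]\le K/\varepsilon$ for each coordinate $j$, so (F3) gives $P(|X_j|>B\mid Y=k)\le\varepsilon/p$. Hence $P(E^c)\le2\varepsilon$.

Statement 1 now follows from Hoeffding's inequality. The first half of statement 2 holds almost surely by (A2) with $t=0$. The second half follows from the Dvoretzky–Kiefer–Wolfowitz inequality, applied to the variable that equals $w_{kl}'Z$ when $Y=k$ and $+\infty$ otherwise. Under (6), statements 1 and 2 fail with total probability at most $\delta/2$. Let $\mathcal A$ be the event on which they and the conclusion of Lemma 9 hold. Statement 3 is the case $f=1$ of that lemma.

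For statement 4, let $g=\mathbb 1\{y=k\}g_{kl}$, $\nu=\nu_{kl}$ and $\Gamma=P^\circ(g\,zz')$. We first check that $\tau_H$ and $f_\Gamma(z)=\langle\Gamma,zz'\rangle_H$ belong to $\mathcal F$. Both are nonnegative, the second by Lemma 8. Both satisfy the coefficient bound, because $|\Gamma_{ab}|\le\mathbb E|Z_aZ_b|\le1$.

Next, (A1) gives $\mathbb EZZ'\preceq2I$. For a class with $\pi_k\ge\varepsilon/K$, Lemmas 1 and 8 and $\|I\|_H\le1$ yield
$$\mathbb E[\tau_H(Z)\mid Y=k]\le17(2K/\varepsilon)^2.$$
By (F3), $P^\circ(\tau_H^2)\le V$. Also $f_\Gamma^2\le\|\Gamma\|_H^2\tau_H\le4\tau_H$, so $P^\circ(f_\Gamma^2)\le V$.

Lemma 9 applied to $f_\Gamma$ gives
$$\|\Gamma\|_H^2=P^\circ(gf_\Gamma)\le\langle\Gamma,\nu(zz')\rangle_H+\alpha\le\tfrac12\|\Gamma\|_H^2+\tfrac12\|\nu(zz')\|_H^2+\alpha,$$
so $\|\Gamma\|_H^2\le\|\nu(zz')\|_H^2+2\alpha$.

Suppose that $\nu(1)\ge2\alpha$. Then $P^\circ(g)\ge\nu(1)/2>0$. The law of $z$ under $g\,dP^\circ/P^\circ(g)$ is that of one class, restricted to a cube and reweighted by $g_{kl}$. It is log-concave by (F1), so Lemma 1 gives $P^\circ(g\tau_H)\le17\|\Gamma\|_H^2/P^\circ(g)$. Applying Lemma 9 to $\tau_H$,
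$$\nu(\tau_H)\le\frac{34\big(\|\nu(zz')\|_H^2+2\alpha\big)}{\nu(1)}+\alpha .$$
Multiplying by $\nu(1)\le1$ proves statement 4. ∎

**Proof of Proposition 3.** Fix a good pair $e=(k,l)$ and drop the subscript $e$. Note that $m\le1$ and $\alpha\le m/16$.

*The pair is flagged.* Let $w=w_{kl}$ and $\xi(z,y)=\varsigma(y)\,w'z$. By statement 2 of Proposition 2, $\xi>0$ on the support of $\rho$, and
$$\rho\{\xi\le\sigma m/16\}\le2(m/16+\alpha)\le m/4 .$$
Since $\rho(1)\ge(1-\kappa)m\ge3m/4$,
$$\rho(\xi)\ge\sigma m^2/32. \tag{10}$$

On the other hand, $|\mu(\xi)|=|w'D_e|\le d_e\le\sigma m^2/64\le\rho(\xi)/2$. The outliers must account for the difference:
$$o(|\xi|)\ge\rho(\xi)-\mu(\xi)\ge\rho(\xi)/2.$$
By Cauchy–Schwarz,
$$\mu(|\xi|)=\rho(\xi)+o(|\xi|)\le3\,o(|\xi|)\le3\sqrt{\kappa m\,\mu(\xi^2)}.$$
Hölder's inequality gives $\mu(\xi^2)^3\le\mu(|\xi|)^2\mu(\xi^4)$. Therefore
$$\mu(\xi^2)^2\le9\kappa\,m\,\mu(\xi^4). \tag{11}$$

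The tensor $H^*=w^{\otimes4}$ lies in $\mathcal H$, because $\|w\|=1$ and $|w|_1^4\le(s+1)^2$. It satisfies $\mu(\tau_{H^*})=\mu(\xi^4)$ and $\|\mu(zz')\|_{H^*}=\mu(\xi^2)$. Using (11) with $1800\cdot9\kappa\le1/2$, then Jensen's inequality, and then (10),
$$F_e(H^*)\ge\tfrac12m\,\mu(\xi^4)\ge\frac{\mu(|\xi|)^4}{2m^2}\ge2^{-21}\sigma^4m^6\ge2\gamma .$$
So $F_e(H_e)\ge\gamma$, and the pair is flagged.

*Clean examples carry little of the score.* Write $H=H_e$ and $\tau=\tau_H$. The masses that $\mu$ gives to the two labels differ by $|D_{e,0}|\le d_e\le m/64$. Hence $\nu_{kl}(1)$ and $\nu_{lk}(1)$ are both at least
$$(63/128-\kappa)m\ge m/3\ge2\alpha.$$
Add statement 4 of Proposition 2 for $(k,l)$ and $(l,k)$, and use Lemma 8:
$$m\,\nu(\tau)\le102\big(\|\nu(zz')\|_H^2+6\alpha\big). \tag{12}$$

Since $\rho\le\mu$ and $r\le\nu$, Lemma 8 and Cauchy–Schwarz give
$$\|\nu(zz')\|_H\le\|\rho(zz')\|_H+r(\sqrt\tau)\le\|\mu(zz')\|_H+\sqrt{\kappa m\,\nu(\tau)} .$$
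Insert the square of this bound in (12). As $204\kappa\le1/2$, rearranging yields
$$m\,\nu(\tau)\le408\,\|\mu(zz')\|_H^2+1224\,\alpha\le\tfrac14\big(1800\,\|\mu(zz')\|_H^2+\gamma\big)\le\tfrac14\,m\,\mu(\tau).$$
The last inequality is the flagging condition. Finally, $\rho(\tau)\le\nu(\tau)$. ∎

**Proof of Proposition 4.** We bound the total mass $M_{\rm bad}$ of the pairs that are not good.

Pairs violating the first condition of (8) have total mass at most $K^2\theta=\varepsilon$. By (7), pairs violating the second have total mass at most $\Phi(\omega)/\kappa$.

A pair violating the third has $m_e<8\sqrt{d_e/\sigma}$. The support $T$ is common to all pairs, so (3) gives
$$\sum_ed_e^2=\sum_{j\in T}\|D^j\|^2\le(s+1)\lambda^2.$$
By Hölder's inequality, these pairs have total mass at most
$$8\sigma^{-1/2}\sum_e\sqrt{d_e}\le8\sigma^{-1/2}K^{3/2}\big((s+1)\lambda^2\big)^{1/4}=\varepsilon .$$

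Thus $M_{\rm bad}\le\Phi(\omega)/\kappa+2\varepsilon<M/3$. In particular a good pair exists, and it is flagged by Proposition 3. Step 4 changes $\Phi$ by
$$\frac1{Nt_{\max}}\Big(\sum_{i\in J}\omega_it_i-\sum_{i\notin J}\omega_it_i\Big)=\frac1{t_{\max}}\sum_{e\text{ flagged}}m_e\,\frac{\rho_e(\tau_{H_e})-o_e(\tau_{H_e})}{\mu_e(\tau_{H_e})}.$$
The last ratio is at most $-1/2$ for good pairs, all of which are flagged, and at most $1$ for the others. So the change is at most
$$\frac{M_{\rm bad}-\frac12(M-M_{\rm bad})}{t_{\max}}<0.$$ ∎

**Proof of Theorem 5.** Work on $\mathcal A$ and put $\Phi_0=2\eta+3\varepsilon$. At most $(\eta+3\varepsilon)N$ indices lie outside $J$, and $|J^\circ\setminus J|\le\eta N$. Initially $\omega_i=1$ on $J$, so $\Phi\le\Phi_0$ at the start.

By Proposition 4, as long as $M>3(\Phi_0/\kappa+2\varepsilon)$, the procedure continues and $\Phi\le\Phi_0$ is preserved. The procedure stops after at most $N+1$ rounds. Hence some round has both $\Phi\le\Phi_0$ and $M\le3(\Phi_0/\kappa+2\varepsilon)$. For the $U$ recorded in that round,
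$$\hat G(\hat U)\le\hat G(U)\le M+\frac1N\sum_i(1-\omega_i)\le M+2\Phi_0 .$$

By statement 3 of Proposition 2, together with $K^2\alpha\le\varepsilon$ and $P(E^c)\le2\varepsilon$,
$$P(G_{\hat U})\le P_N^\circ(G_{\hat U})+3\varepsilon\le\hat G(\hat U)+\eta+3\varepsilon\le M+3\Phi_0 .$$
Now (1) gives
$$P(\hat h(X)\ne Y)\le2(M+3\Phi_0)\le2(3\cdot2^{15}+5)\Phi_0\le2^{20}(\eta+\varepsilon).$$
The running time and the number of features were bounded in Section 3. ∎

**Proof of Corollary 6.** Let $\mathrm{opt}=Q(f(X)\ne Y)$. We may assume $\mathrm{opt}\le1/2$. In case (a), let $P$ be the law of $(X,f(X))$. In case (b), let $P$ be $Q$ conditioned on $f(X)=Y$. In both cases $P$ is within total variation distance opt of $Q$. The sets $\{f=k\}$ are convex, so by (F1) the rescaled features $X/\sqrt2$ satisfy (A1) under $P$.

For (A2), put $Z=(1,X/\sqrt2)$. If the scores of two classes $k<l$ are identical, then $l$ is never predicted, and we take $w_{kl}=(1,0,\dots,0)$. Otherwise let $w=w_{kl}=(w_0,w_S)$ be the unit vector for which $w'Z$ is a positive multiple of the difference of the two scores. Then $w'Z\ge0$ on $\{f=k\}$.

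Let $\Omega$ be the whole space in case (a) and the event $\{Y=k\}$ in case (b). Put $\pi=Q(\Omega)$, which we may assume is positive. If $\|w_S\|\ge\sqrt\pi/2$, then $\mathrm{Var}(w'Z\mid\Omega)\ge\sigma^2\pi/8$. Otherwise $|w_0|\ge\sqrt3/2$, and
$$\mathbb E[(w'Z)^2\mid\Omega]^{1/2}\ge|w_0|-\|w_S\|/\sqrt{2\pi}\ge1/2 .$$
In either case (F3) gives $Q(\Omega,\ |w'Z|\le t)\le Ct/\sigma$. Passing from $Q$ to $P$ costs at most a factor of two. So the rescaled $P$ is $(s,c\sigma)$-regular.

Couple the samples from $P$ and $Q$. By Hoeffding's inequality, with probability at least $1-\delta$ they differ in at most $(\mathrm{opt}+\varepsilon)N$ places. Apply Theorem 5 with corruption level $\eta+\mathrm{opt}+\varepsilon$, and add opt to pass from the error under $P$ to the error under $Q$. ∎

**Proof of Theorem 7.** We use the labels $\pm1$.

*A one-dimensional law.* Let $A_0$ be the density of $|N(0,\eta^2)|$. We seek a density $A_1$ such that $A=(1-\eta)A_0+\eta A_1$ has the same first three moments as $N(0,1)$. This prescribes three moments of $A_1$. The first two are
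$$b_1=-(1-\eta)\sqrt{2/\pi},\qquad b_2=\big(1-(1-\eta)\eta^2\big)/\eta,$$
and they satisfy $b_2-b_1^2>1$. A two-point law can have any mean, any positive variance and any third central moment. So we can take $A_1$ to be a suitable two-point law convolved with $N(0,1)$.

Let $\varphi$ be the standard normal density. Then $\chi=\int A^2/\varphi$ is finite, is at least one, and depends only on $\eta$. In the orthonormal Hermite basis,
$$A/\varphi=1+\sum_{j\ge4}c_j\mathrm{He}_j,\qquad \sum_jc_j^2\le\chi.$$

*The family.* Choose a prime $q\in[p/(2s),\,p/s]$, so that $q\ge\sqrt{p/2}\ge s$. Fix $s$ distinct elements of $\mathbb F_q$, and identify the pairs consisting of one of these elements and an element of $\mathbb F_q$ with $sq\le p$ coordinates. For each polynomial of degree at most $r$ over $\mathbb F_q$, let $v$ equal $s^{-1/2}$ on its graph over the $s$ chosen elements, and zero elsewhere. This gives $q^{r+1}$ unit vectors, each $s$-sparse, with pairwise inner products in $[0,r/s]$.

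Under $P_v$, let $Y$ be uniform, let $Yv'X$ have density $A_0$, and let the component of $X$ orthogonal to $v$ be standard Gaussian, all independently. Then
$$X\sim N\big(0,\ I-(1-\eta^2)vv'\big),\qquad Y=\mathrm{sign}(v'X),$$
so $P_v$ is $(s,\eta)$-regular. Define $\widetilde P_v$ and $Q_v$ in the same way from $A_1$ and $A$.

Let $Q_0$ be the law under which $X\sim N(0,I)$ and $Y$ is an independent uniform sign. The likelihood ratio of $Q_v$ to $Q_0$ is $\Lambda_v=(A/\varphi)(yv'x)$, and
$$\mathbb E_{Q_0}\big[(\Lambda_v-1)(\Lambda_u-1)\big]=\sum_{j\ge4}c_j^2(u'v)^j\in\big[0,\ \chi(u'v)^4\big]. \tag{13}$$

*One query.* Say that $\psi$ *exposes* $v$ if $Q_0(\psi)$ is not a valid $\mathrm{VSTAT}(n)$ answer for $Q_v$. Put $\Delta_v=|Q_v(\psi)-Q_0(\psi)|$. For an exposed $v$ we have $\Delta_v>1/n$ and $Q_v(\psi)(1-Q_v(\psi))<n\Delta_v^2$. Therefore
$$\mathrm{Var}_{Q_0}\psi\le Q_0(\psi)(1-Q_0(\psi))\le Q_v(\psi)(1-Q_v(\psi))+\Delta_v\le2n\Delta_v^2 .$$

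Suppose that $\psi$ exposes $b\ge1$ vectors. Then $\mathrm{Var}_{Q_0}\psi>0$. Write the sum of $\Delta_v$ over these vectors as $\mathbb E_{Q_0}\big[(\psi-Q_0(\psi))\sum_v\pm(\Lambda_v-1)\big]$. Cauchy–Schwarz and (13) give
$$\frac{b^2}{2n}\le\chi\big(b+b^2(r/s)^4\big)\le\chi b+\frac{b^2}{4n}.$$
Hence $b\le4\chi n\le s^4\le q^4$.

*Counting queries.* Suppose the algorithm makes at most $n_q$ queries. Let the oracle answer $Q_0(\psi)$ whenever that answer is valid, and $Q_v(\psi)$ otherwise. Fix the algorithm's coins and follow the run in which every answer is $Q_0(\psi)$. Add the query $\mathbb 1\{h(x)\ne y\}$ for its output $h$. This last query has mean $1/2$ under $Q_0$.

If none of these queries exposes $v$, the run on $Q_v$ is identical, and $Q_v(h(X)\ne Y)\ge3/8$ because $n\ge16$. Then $P_v(h(X)\ne Y)\ge3/8-\eta\ge1/4$. So for each choice of coins, the algorithm succeeds for at most $(n_q+1)q^4$ vectors. Averaging over the coins gives $(n_q+1)q^4\ge\frac23q^{r+1}$, and $q\ge\sqrt{p/2}$ completes the proof. ∎
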